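\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}

\title{Analysis of the input chattering of the multi-input implicit
discrete-time sliding mode controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The input chattering of the implicit equivalent-control based sliding mode
controller is studied for linear time-invariant plants with $p\ge2$ inputs,
reaching phase included. It is measured by the total variation of the
set-valued part of the control on a bounded time interval. If the decoupling
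matrix is positive-definite, possibly nonsymmetric, and the matched
perturbation has bounded variation, the chattering is
$\Oh(\log^{\nu}(1/h))$ as the timestep $h$ goes to $0$, with
$\nu=\max(1,p-2)$. This exponent is attained, without perturbation, on open
sets of matrices and initial states. The weaker $\mathbf P$-matrix condition,
which characterizes the well-posedness of the controller, does not exclude
numerical chattering. For $p\ge5$, an open set of $\mathbf P$-matrices is
constructed for which the nominal continuous-time sliding variable is globally
finite-time stable, although for every small $h$ an open set of initial states
leads the implicit controller to a permanent oscillation of period $6h$.
\end{abstract}

\section{Introduction}

An explicit discretization of a sliding mode controller is known to make the
input switch at a rate comparable to the sampling rate \cite{galias}. The
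implicit method of Acary, Brogliato and Orlov \cite{ab,abo} was designed to
remove this numerical chattering. It has since been applied to many
controllers, see the tutorial \cite{bp} and the recent work \cite{zapf}. For
Equivalent-Control-Based Sliding Mode Control (ECB-SMC) with several inputs,
the basic results are due to Huber, Acary and Brogliato \cite{hab,hab2}. Their
controller is well-posed exactly when the sampled decoupling matrix is a
$\mathbf P$-matrix. If this matrix is positive-definite, possibly nonsymmetric,
and the gain dominates the perturbation, the sliding phase is reached in finite
time. In \cite{hab} the input chattering is measured by the total variation of
the control. Once the sliding phase is established, this variation remains
bounded as the timestep $h$ goes to $0$, for a smooth perturbation.

With several inputs, much can happen before the sliding phase. Consider the
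classical planar example \cite{filippov}
\begin{equation}\label{eq:spiral}
 \dot\sigma\in-\begin{pmatrix}1&2\\-2&1\end{pmatrix}\Sgn(\sigma).
\end{equation}
Its solutions spiral to the origin in finite time, and each quarter of a turn
divides the distance to the origin by $3$. Implicit time-stepping is consistent
in the presence of such accumulations of switchings \cite{hcs}. The sampled
system follows the spiral until $\sigma$ is of order $h$, and the input
switches about $\log(1/h)$ times. How much can the implicit controller chatter
in general?

We are not aware of an earlier study of this question. For a nonsymmetric
positive-definite matrix, the bound on the reaching time in \cite{hab} only
gives a variation $\Oh(1/h)$, which is also the order for the explicit
controller. The results on Euler schemes for homogeneous inclusions
\cite{lepp} concern the accuracy of the state, and not the variation of the
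input.

The plant under study is
\begin{equation}\label{eq:plant}
 \dot x=Ax+B(u^{eq}+u^s+\xi),\qquad \sigma=Cx\in\R^p,
\end{equation}
where $\xi$ is a matched perturbation. In continuous time one takes
$u^{eq}=-(CB)^{-1}CAx$ and $u^s\in-\alpha\Sgn(\sigma)$ with $\alpha>0$. In the
nominal case $\xi=0$ this gives $\dot\sigma\in-\alpha CB\Sgn(\sigma)$. Let
\[
 \nu(1)=0,\qquad \nu(p)=\max(1,p-2)\quad\text{for }p\ge2 .
\]
Three results are obtained for the controller of \cite{hab}. If $CB$ is
positive-definite and $\xi$ has bounded variation, the chattering on a bounded
time interval is $\Oh(\log^{\nu(p)}(1/h))$, uniformly in the initial state
(Proposition~\ref{prop:upper}). The exponent cannot be lowered, even in the
nominal case (Proposition~\ref{prop:lower}). Finally, if $p\ge5$ and $CB$ is
only a $\mathbf P$-matrix, the implicit controller may chatter forever at the
rate $1/h$, although the continuous-time sliding variable is globally
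finite-time stable (Proposition~\ref{prop:P}). The lower bound nests spirals
inside one another. Each of them resembles the spirals of the three-dimensional
Skorokhod problem \cite{bek}. Iterated accumulations of switchings have also
been studied in optimal control \cite{bs}.

Section~\ref{sec:ctrl} recalls the controller and collects some estimates. The
positive-definite case is treated in Section~\ref{sec:pd}, and the
$\mathbf P$-matrix case in Section~\ref{sec:P}. Section~\ref{sec:concl}
concludes.

\medskip
\textbf{Notations}: The Euclidean norm and the induced matrix norm are written
$\|\cdot\|$. The multifunction $\Sgn$ acts componentwise, with
$\Sgn(0)=[-1,1]$, and $\sgn$ is its selection with $\sgn(0)=0$. An entry of
$s\in[-1,1]^p$ is \emph{saturated} if it equals $\pm1$. The total variation of
a function on $[0,T]$ is $\Var_0^T$. For a sequence on an interval $I$ of
integers, $\Var_I s=\sum_{k-1,k\in I}\|s(k)-s(k-1)\|$. A matrix $M$ is
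\emph{positive-definite} if $y^TMy>0$ for all $y\ne0$; symmetry is not
required. It is a \emph{$\mathbf P$-matrix} if its principal minors are
positive. Positive-definite matrices are $\mathbf P$-matrices.

\begin{lem}[{\cite{fp}, \cite[Section~3.2]{hab}}]\label{lem:avi}
The inclusion $s\in\Sgn(w-Ms)$ has exactly one solution $s=S(w)$ for every $w$
if and only if $M$ is a $\mathbf P$-matrix. The map $S$ is then continuous.
\end{lem}

\section{The implicit discrete-time controller}\label{sec:ctrl}

\subsection{Definition and normalized form}

Let $t_k=kh$, $\bar x_k=x(t_k)$, $\bar\sigma_k=C\bar x_k$ and
$B^*=\int_0^he^{A\tau}B\,d\tau$. On $[t_k,t_{k+1})$, the controller of
\cite{hab} applies the constant inputs defined by
\begin{equation}\label{eq:ctrl}
 \bar u^{eq}_k=(CB^*)^{-1}C(I-e^{Ah})\bar x_k,\qquad
 \tilde\sigma_{k+1}=\bar\sigma_k+CB^*\bar u^s_k,\qquad
 \bar u^s_k\in-\alpha\Sgn(\tilde\sigma_{k+1}).
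\end{equation}
The step function with values $\bar u^s_k$ is denoted by $\bar u^s$. The system
is in the \emph{discrete-time sliding phase} when
$\bar u_k^s\in(-\alpha,\alpha)^p$. Integrating \eqref{eq:plant} gives
$\bar\sigma_{k+1}=\tilde\sigma_{k+1}+\pi_k$, where
$\pi_k=\int_0^hCe^{A(h-\tau)}B\xi(t_k+\tau)\,d\tau$. Set
\begin{equation}\label{eq:scaling}
 M=\frac{CB^*}{h},\qquad \zeta(k)=\frac{\tilde\sigma_{k+1}}{\alpha h},\qquad
 s(k)=-\frac{\bar u^s_k}{\alpha},\qquad w(k+1)=\frac{\pi_{k}}{\alpha h},
\end{equation}
and $w(0)=w(1)$. Then $M\to CB$ as $h\to0$, and the closed loop reads
\begin{equation}\label{eq:orbit}
 \zeta(k)=\zeta(k-1)+w(k)-Ms(k),\qquad s(k)\in\Sgn(\zeta(k)).
\end{equation}
In the nominal case $w=0$, and \eqref{eq:orbit} also holds for $k=0$ with
$\zeta(-1)=\bar\sigma_0/(\alpha h)$.

\begin{de}
An \emph{orbit} on an interval of integers with first point $k_0$ is a sequence
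$(\zeta,s,w)$ which satisfies the inclusion in \eqref{eq:orbit} at every point,
and the equation for $k>k_0$. We call $S(w)$ the \emph{steady control}
associated with $w$, and $a(k)=\|s(k)-S(w(k))\|$ the \emph{deviation} of the
orbit. The \emph{margin} of a vector $s^\circ\in[-1,1]^q$ is the smallest
nonzero number among the $1\pm s^\circ_i$.
\end{de}

\subsection{Behaviour near a steady control}

Fix $0<\beta\le1\le\Lambda$. Until the end of Section~\ref{sec:pd}, $M$ has
size $q\le p$ and satisfies
\begin{equation}\label{eq:class}
 y^TMy\ge\beta\|y\|^2\quad\text{for all }y,\qquad \|M\|\le\Lambda .
\end{equation}
We write $X\lesssim Y$ if $X\le KY$ for a constant $K$ that depends only on
$p,\beta,\Lambda$. Since $\Sgn$ is monotone, $S$ is $1/\beta$-Lipschitz.

Suppose that $s_i$ has a constant value $\epsilon$ on some interval. The other
coordinates then form an orbit of dimension $q-1$; we say that the index $i$ is
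\emph{frozen}. The matrix of this orbit is a principal submatrix of $M$, so it
satisfies \eqref{eq:class}. Its perturbation $w'$ is $w-\epsilon M_{\bullet i}$
with the $i$th entry deleted. Deleting the $i$th entry of $S(w)$ gives the
steady control of the reduced system for the value $S_i(w)$ in place of
$\epsilon$. Hence the reduced deviation satisfies
\begin{equation}\label{eq:freeze}
 a'(k)\le(1+\Lambda/\beta)\,a(k).
\end{equation}

The next lemma uses a tilted version of the Lyapunov function $\|\cdot\|_1$ of
\cite{utkin,hab}.

\begin{lem}\label{lem:lyap}
Let $s^\circ\in\Sgn(v)$ have margin at least $\mu>0$. Along an orbit, put
\[
 y(k)=s(k)-s^\circ,\qquad e(k)=w(k)-Ms^\circ-v,\qquad
 \phi_k=\|\zeta(k)\|_1-\langle s^\circ,\zeta(k)\rangle .
\]
Then $\phi_k=\sum_i|y_i(k)|\,|\zeta_i(k)|$, and $\phi_k>0$ implies
$\|y(k)\|\ge\mu$. Let $k>k_0$ and $\|e(k)\|\le\beta\mu/2$.
\begin{enumerate}
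\item[(i)] If $\phi_k>0$, then
$\phi_k-\phi_{k-1}\le\langle y(k),\zeta(k)-\zeta(k-1)\rangle\le-\beta\mu^2/2$.
\item[(ii)] If $\phi_{k-1}=0$, then $\phi_k=0$ and $\|y(k)\|\le\|e(k)\|/\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
One has $\phi_k=\sum_iy_i(k)\zeta_i(k)$, with nonnegative terms. If the $i$th
term is positive, then $s_i(k)=\pm1$ and $y_i(k)\ne0$, so $|y_i(k)|\ge\mu$.
Moreover $\phi_{k-1}\ge\langle y(k),\zeta(k-1)\rangle$, and
\begin{equation}\label{eq:incr}
 \zeta(k)-\zeta(k-1)=v+e(k)-My(k),\qquad y_i(k)v_i\le0\quad\text{for all }i.
\end{equation}
Therefore
\[
 \phi_k-\phi_{k-1}\le\langle y(k),\zeta(k)-\zeta(k-1)\rangle
 \le\|y(k)\|\bigl(\|e(k)\|-\beta\|y(k)\|\bigr),
\]
which gives both claims.
\end{proof}

When the perturbation varies, the margin of $S(w(k))$ may become arbitrarily
small. This is dealt with by rounding the entries that are almost saturated.
Let $L=4(1+\Lambda\sqrt p)/\beta$, so that $L\ge8/\beta$.

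\begin{lem}\label{lem:round}
Let $w^0\in\R^q$, $v=w^0-MS(w^0)$ and $0<\theta_0\le L^{-p-1}$. There exist
$\theta\in[\theta_0,L^p\theta_0]$ and $s^\circ\in\Sgn(v)$, with margin at least
$L\theta$ and $\|s^\circ\|_\infty\ge\|S(w^0)\|_\infty$, such that
$\|w-w^0\|\le\theta$ implies
\[
 \|w-Ms^\circ-v\|\le\beta L\theta/4,\qquad \|S(w)-s^\circ\|\le L\theta/4 .
\]
\end{lem}

\begin{proof}
One of the $p+1$ disjoint intervals $(\theta,L\theta]$, with
$\theta=L^j\theta_0$ and $0\le j\le p$, contains none of the numbers
$1-|S_i(w^0)|$. Obtain $s^\circ$ from $S(w^0)$ by replacing $S_i(w^0)$ with its
sign whenever $1-|S_i(w^0)|\le\theta$. Then
$\|s^\circ-S(w^0)\|\le\sqrt p\,\theta$, and the claims follow from the choice
of $L$.
\end{proof}

\begin{lem}\label{lem:stab}
Every orbit satisfies
$a(k)\lesssim a(k_0)+\max_{k_0\le l\le k}\|w(l)-w(k_0)\|$.
\end{lem}

\begin{proof}
Let $k>k_0$ and let $\theta_0$ be any number larger than the right-hand side.
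If $\theta_0>L^{-p-1}$, then $a(k)\le2\sqrt p\lesssim\theta_0$. Otherwise apply
Lemma~\ref{lem:round} with $w^0=w(k_0)$, and Lemma~\ref{lem:lyap} with
$\mu=L\theta$. Since $\|y(k_0)\|\le\theta+L\theta/4<\mu$, we have
$\phi_{k_0}=0$. Repeated use of Lemma~\ref{lem:lyap}(ii) gives
$\|y(k)\|\le L\theta/4$, and so $a(k)\le L\theta/2\lesssim\theta_0$.
\end{proof}

\section{Input chattering with a positive-definite decoupling matrix}
\label{sec:pd}

\subsection{Perturbed case: an upper bound}

The idea is that some coordinate of $\zeta$ is always comparable to the number
of steps left in the transient, or larger. It can then be frozen during a fixed
fraction of these steps. Each dimension thus costs at most one logarithm, and
the first and third dimensions cost none. Let
$\kappa=\frac14(\beta/(2\Lambda))^3$.

\begin{lem}\label{lem:main}
Consider an orbit of dimension $q$ on an interval $I$ with $N$ points, and let
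$\ell=\log(2+N)$. Then
\begin{equation}\label{eq:main}
 \Var_Is\lesssim\bigl(a(k_0)+\Var_Iw\bigr)\,\ell^{\,\nu(q)} .
\end{equation}
If $q=2$ and $\|S(w(k))\|_\infty\ge1-2\kappa$ on $I$, then \eqref{eq:main}
holds without the factor $\ell$.
\end{lem}

\begin{proof}
We use induction on $q$, the second statement being part of the case $q=2$.

\emph{Step 1: decomposition into stages.} Let $D=a(k_0)$. If $D=0$, put
$k_*=k_0$. Otherwise apply Lemma~\ref{lem:round} with $w^0=w(k_0)$ and
$\theta_0=\kappa D/(2\sqrt p\,L^{p+1})$, so that
\[
 D\lesssim\theta,\qquad L\theta\le\min(\kappa,D/2).
\]
We use the notation of Lemma~\ref{lem:lyap} with $\mu=L\theta$. Let $k_*\in I$
be the largest index such that $\phi_k>0$ and $\|w(k)-w(k_0)\|\le\theta$ for
all $k_0<k\le k_*$. The first \emph{stage} is $[k_0,k_*+2]\cap I$. Denote by
$\omega$ the variation of $w$ on it. If $k_*+2\in I$, the next stage starts
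there and is defined in the same way.

If $D=0$ or $\omega>\theta$, Lemma~\ref{lem:stab} gives
$a(k_*+2)\lesssim\omega$. Otherwise $\phi_{k_*+1}=0$, and
Lemma~\ref{lem:lyap}(ii) gives $a(k_*+2)\le L\theta/2\le D/2$. Summing over the
stages, we find that the sum of their values of $D$ is
$\lesssim a(k_0)+\Var_Iw$. By Lemma~\ref{lem:stab}, a single increment of $s$
in a stage is $\lesssim D+\omega$. It is therefore enough to prove, for $D>0$
and $J=[k_0,k_*]$, that
\begin{equation}\label{eq:core}
 \Var_Js\lesssim(\theta+\Var_Jw)\,\ell^{\,\nu(q)},
\end{equation}
without the factor $\ell$ in the case of the second statement.

\emph{Step 2: windows.} If $q=1$, Lemma~\ref{lem:lyap}(i) gives
$y(k)\zeta(k-1)>y(k)\zeta(k)>0$ for $k_0<k\le k_*$. Hence $s$ is constant on
$J$, and \eqref{eq:core} holds.

Let $q\ge2$. By Lemma~\ref{lem:stab}, $a(k)\lesssim\theta$ and
$\|y(k)\|\lesssim\theta$ on $J$. In particular each increment of $s$ on $J$ is
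$\lesssim\theta$. If one input is constant on an interval $W\subset J$, then
\eqref{eq:freeze} and the induction hypothesis give
\begin{equation}\label{eq:window}
 \Var_Ws\lesssim(\theta+\Var_Ww)\,\ell^{\,\nu(q-1)} .
\end{equation}
Choose a constant $K_1$ such that $\|e(k)-My(k)\|\le K_1\theta$ on $J$. If
$|v_i|>K_1\theta$ for some $i$, then $\zeta_i$ is strictly monotone by
\eqref{eq:incr}. In this case $J$ splits into at most three intervals on which
$s_i$ is constant, and \eqref{eq:window} proves both statements. We may thus
assume that, for a constant $b$,
\[
 \|\zeta(k)-\zeta(k-1)\|\le b\theta\qquad(k_0<k\le k_*).
\]
Let $k\in J$ with $\tau=k_*-k>0$. Lemma~\ref{lem:lyap}(i) yields
$\sum_i|y_i(k)||\zeta_i(k)|\ge\beta L^2\theta^2\tau/2$. Hence, for a constant
$c>0$, there is an index $i$ such that
\begin{equation}\label{eq:lead}
 |y_i(k)|\ge L\theta,\qquad |\zeta_i(k)|\ge c\,\theta\tau .
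\end{equation}
We call it a \emph{leading} index at $k$. With $c'=\min(1,c/(2b))$, the
coordinate $\zeta_i$ keeps its sign on the \emph{window}
$[k,k+\lfloor c'\tau\rfloor]$. Starting each window just after the previous
one, we cover $[k_0,k_*-1]$ by $\Oh(\ell)$ disjoint windows. By
\eqref{eq:window}, this proves \eqref{eq:core} with the exponent $\nu(q-1)+1$.
The first statement follows for $q=2$, and the induction step is established
for $q\ge4$.

\emph{Step 3: the second statement.} Let $q=2$ and fix an integer
$\tau_0>2b/c$. Define indices $n_1=k_0<n_2<\cdots$ in $[k_0,k_*-\tau_0]$, as
long as possible, as follows. Let $i_l$ be a leading index at $n_l$, let
$\epsilon_l=\sgn\zeta_{i_l}(n_l)$, and let $n_{l+1}$ be the first later index
at which $\epsilon_l\zeta_{i_l}\le0$. We claim that $n_6$ does not exist. Then
$J$ consists of at most five intervals with a constant input and at most
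$\tau_0$ further points, and \eqref{eq:window} concludes.

Suppose that $n_6$ exists. At $n_{l+1}$ one has $|\zeta_{i_l}|\le b\theta$ and
$|\zeta_{i_{l+1}}|>2b\theta$, so the indices $i_l$ alternate. Put
$\eta_l=1-\epsilon_ls^\circ_{i_l}$, which is at least $L\theta$ by
\eqref{eq:lead}. Let $2\le l\le5$, $i=i_l$ and $j=i_{l+1}$. Since
$|\zeta_j(n_l)|\le b\theta<\epsilon_{l+1}\zeta_j(n_{l+1}-1)$, there is a step
$k\in(n_l,n_{l+1})$ at which $\epsilon_{l+1}\zeta_j$ increases to a positive
value. At this step $y_i=\epsilon_l\eta_l$ and
$y_j=\epsilon_{l+1}\eta_{l+1}$. Row $j$ of \eqref{eq:incr} and the bound on
$e(k)$ give
\begin{equation}\label{eq:turn}
 -\epsilon_l\epsilon_{l+1}M_{ji}\,\eta_l>(M_{jj}-\beta/2)\,\eta_{l+1}
 \ge\beta\eta_{l+1}/2 .
\end{equation}
If $\epsilon_{l+2}=\epsilon_l$ for some $2\le l\le4$, then $\eta_{l+2}=\eta_l$,
and the product of two consecutive inequalities \eqref{eq:turn} gives
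$\det(M-\frac\beta2I)<0$. This contradicts \eqref{eq:class}. Therefore
$\eta_2,\dots,\eta_5$ are the four numbers $1\pm s^\circ_1$, $1\pm s^\circ_2$,
and $\eta_6=\eta_2$. One of them is at least $1$, and \eqref{eq:turn} gives
$\eta_l\ge\frac{\beta}{2\Lambda}\eta_{l+1}$ around the cycle. So all four are
at least $4\kappa$. This contradicts
$\|s^\circ\|_\infty\ge\|S(w(k_0))\|_\infty\ge1-2\kappa$.

\emph{Step 4: the case $q=3$.} Let $k\in J$ with $\tau=k_*-k\ge\tau_1$, and
freeze a leading index $i$. Primes denote the objects of the resulting planar
system. On $J$, the perturbation $w'$ stays within $2\theta\le\beta\kappa/4$ of
$w'(k)$. There are three cases, and the constants $\tau_1$ and $c_1>0$ are
fixed in the last one.

(a) If $\|S'(w'(k))\|_\infty\ge1-\kappa$, the second statement applies on the
window $W$ starting at $k$. Thus $\Var_Ws\lesssim\theta+\Var_Ww$.

(b) If $\|\zeta'(k)\|>c_1\theta\tau$, two coordinates keep their signs on a
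shorter window $W$, whose length is still a fixed fraction of $\tau$. The case
$q=1$ gives the same estimate.

(c) Otherwise $S'(w'(k))$ has no saturated entry, and its margin exceeds
$\kappa$. Apply Lemma~\ref{lem:lyap} to the planar orbit, with this vector as
$s^\circ$, with $v=0$ and with $\mu=\kappa$. It shows that $\zeta'$ vanishes
within $1+6c_1\tau/(\beta\kappa^2)$ steps. We take $c_1$ small and $\tau_1$
large, so that this happens inside the window. Afterwards $\zeta'=0$ on $J$ as
long as $\zeta_i$ keeps its sign. If $\zeta_i$ first loses its sign at
$l\in J$, then $\|\zeta(l)\|\le2b\theta$, and \eqref{eq:lead} forces
$k_*-l\le2b/c$. Hence $s_i$ is constant from $k$ on, except for a bounded
number of final points of $J$.

Starting from $k_0$, we thus meet $\Oh(\ell)$ windows of type (a) or (b), then
at most one interval of type (c), and then a bounded number of points. On the
interval of type (c), \eqref{eq:window} applies with $\nu(2)=1$. Adding the
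contributions gives \eqref{eq:core} with $\nu(3)=1$.
\end{proof}

\begin{prop}\label{prop:upper}
Suppose that $CB$ is positive-definite. There exist $h_0,K>0$, depending only
on $(A,B,C)$, with the following property. For all $0<h\le h_0$, all
$\alpha,T>0$, all initial states and all perturbations $\xi$ of bounded
variation on $[0,T]$, the closed loop \eqref{eq:plant}--\eqref{eq:ctrl}
satisfies
\[
 \Var_0^T(\bar u^s)\le K\bigl(\alpha+\Var_0^T(\xi)\bigr)\log^{\nu(p)}(3+T/h).
\]
\end{prop}

\begin{proof}
For small $h$, the matrices $CB^*/h$ satisfy \eqref{eq:class} with common
constants. Let $I=[0,\lfloor T/h\rfloor]$. By \eqref{eq:scaling}, with
$K_2=\|C\|\|B\|e^{\|A\|h_0}$,
\[
 \Var_Iw\le\frac{K_2}{\alpha h}\int_0^h\sum_{k=1}^{\lfloor T/h\rfloor-1}
 \|\xi(t_k+\tau)-\xi(t_{k-1}+\tau)\|\,d\tau\le\frac{K_2}{\alpha}\Var_0^T(\xi).
\]
Since $\Var_0^T(\bar u^s)=\alpha\Var_Is$ and $a(0)\le2\sqrt p$,
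Lemma~\ref{lem:main} gives the result.
\end{proof}

\begin{remark}
No condition links $\alpha$ to the size of $\xi$, so the system may enter and
leave the sliding phase repeatedly. Multiplying $C$ on the left by a positive
diagonal matrix does not change the inputs \eqref{eq:ctrl}. It is therefore
enough that $CB$ be positive-definite after such a scaling.
\end{remark}

\subsection{Nominal case: sharpness of the exponent}

Let $p=m+2$ with $m\ge2$, and label the coordinates $1,\dots,m,f,g$. For
$s\in\R^p$ put
\[
 z_i=s_g-s_i\quad(1\le i\le m),\qquad z_0=s_g-z_1,\qquad z_{m+1}=z_{m+2}=0.
\]
Given $d>0$ and $\lambda\in\R^m$, we define a matrix $M^\circ$ through the
velocity $v(s)=-M^\circ s$:
\begin{equation}\label{eq:chain}
\begin{aligned}
 v_i&=z_{i+1}-z_{i-1}+d\bigl(z_i+z_{i+2}+\tfrac54(-1)^is_f\bigr),
 \qquad1\le i\le m,\\
 v_f&=\tfrac12(s_g-2z_1-s_f)+\textstyle\sum_{i=1}^m\lambda_iz_i,\\
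 v_g&=2(-1)^mv_f-\textstyle\sum_{i=1}^mv_i-\tfrac32s_g .
\end{aligned}
\end{equation}
Two families of controls are needed. Both have $s_g=1$, and $z_i=0$ for $i>j$.
\begin{itemize}
\item For $0\le j\le m$, the control $E^j$ has $s_f=(-1)^j$, and
$z_1,\dots,z_j$ are determined by $v_1=\dots=v_j=0$.
\item For $2\le j\le m$, the control $R^j$ has $s_f=(-1)^{j-1}$,
$z_j=\frac54$ and $z_{j-1}=0$, which gives $v_j=0$. The numbers
$z_1,\dots,z_{j-2}$ are determined by $v_1=\dots=v_{j-2}=0$.
\end{itemize}

\begin{lem}\label{lem:chain}
For small $d$, these controls are well defined and lie in $[-1,1]^p$. The
unsaturated entries are $1,\dots,j$ for $E^j$, and $1,\dots,j-2,j$ for $R^j$.
There is $\lambda=\Oh(d)$ such that $v_f(E^j)=0$ for all $j$. With this choice,
$M^\circ$ is positive-definite and
\begin{equation}\label{eq:table}
\begin{aligned}
 &v_{j+1}(E^j)=-1+\Oh(d),&&v_g(E^j)=-\tfrac12+\Oh(d)&&(j\le m-1),\\
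 &v_{j+2}(E^j)=\tfrac54d&&&&(j\le m-2),\\
 &v_f(R^j)=(-1)^j+\Oh(d),&&v_{j-1}(R^j)=\tfrac14+\Oh(d)&&(2\le j\le m),\\
 &v_g(E^m)=-\tfrac32,&&v_g(R^m)=\tfrac14+\Oh(d).
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
For $d=0$, the equations defining $E^j$ are $z_{i+1}=z_{i-1}$ for
$1\le i\le j$, with $z_{j+1}=0$ and $z_0+z_1=1$. Their unique solution, for
$0\le i\le j$, is $z_i=1$ if $j-i$ is even and $z_i=0$ otherwise. For small $d$
the solution is still unique, and it moves by $\Oh(d)$. If $j-i$ is even and
$2\le i\le j$, then
\[
 z_{i-1}=z_{i+1}+d(z_i+z_{i+2}+\tfrac54)>z_{i+1}.
\]
Thus $0<z_i<2$ for $1\le i\le j$. For $R^j$, the numbers $z_0,\dots,z_{j-2}$
are in the same way within $\Oh(d)$ of those of $E^{j-2}$. If $j-i$ is even and
$2\le i\le j-2$, then $z_{i-1}=z_{i+1}+d(z_i+z_{i+2}-\frac54)>z_{i+1}$, because
$z_i+z_{i+2}\ge2-\Oh(d)$. This proves the first two claims.

The vectors $(z_1,\dots,z_m)$ of $E^1,\dots,E^m$ form a bounded triangular
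matrix with diagonal $1+\Oh(d)$. The quantity $s_g-2z_1-s_f$ is $\Oh(d)$ at
these controls, and $v_f(E^0)=0$ for any $\lambda$. This determines
$\lambda=\Oh(d)$. Substitution in \eqref{eq:chain} then gives \eqref{eq:table}.

Finally, let $u=s_g-2z_1$ and $z=(z_1,\dots,z_m)$. One has
$\sum_{i=1}^mz_i(z_{i+1}-z_{i-1})=-z_0z_1=(u^2-s_g^2)/4$, and therefore
\begin{align*}
 s^TM^\circ s&=\sum_{i=1}^mz_iv_i-\bigl(s_f+2(-1)^ms_g\bigr)v_f+\tfrac32s_g^2\\
 &=\Bigl(\frac{u-s_f}{2}-(-1)^ms_g\Bigr)^2+\frac{s_f^2+s_g^2}{4}
 +\frac d2\Bigl(z_1^2+z_2^2+\sum_{i=1}^m(z_i+z_{i+2})^2\Bigr)\\
 &\qquad+\Oh(d)\,\|z\|\,(|s_f|+|s_g|).
\end{align*}
The factor of $d/2$ is a positive-definite form in $z$. For small $d$, the last
term is absorbed by the two preceding ones.
\end{proof}

Let us now perturb the matrix. For $\|M-M^\circ\|<\delta$, put $v(s)=-Ms$.
Redefine $E^j$ and $R^j$ by keeping their saturated entries and solving $v_i=0$
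for the unsaturated ones. For small $\delta$, the matrix $M$ is
positive-definite, the margins of these controls are bounded below
independently of $\delta$, and their velocities change by $\Oh(\delta)$. In
particular
\[
 \gamma_j=(-1)^jv_f(E^j)=\Oh(\delta).
\]
Let $\mathcal U$ be the open set of these matrices for which
$\gamma_0,\dots,\gamma_m>0$. It is nonempty, since lowering $M^\circ_{ff}$ by
$\delta/2$ gives $\gamma_j=\delta/2$ for all $j$.

\begin{prop}\label{prop:lower}
For every $p\ge2$, there exist a nonempty open set $\mathcal U$ of
positive-definite $p\times p$ matrices and a nonempty open cone
$\mathcal K\subset\R^p$ with the following property. If $CB\in\mathcal U$,
$\bar\sigma_0\in\mathcal K$, $\alpha>0$ and $\xi=0$, there are $T,c,h_0>0$ such
that
\[
 \Var_0^T(\bar u^s)\ge c\log^{\nu(p)}(1/h)\qquad\text{for all }0<h\le h_0 .
\]
\end{prop}

\begin{proof}
Here $w=0$. Let $b$ be a common bound for $\|Ms\|$ on $[-1,1]^p$. A coordinate
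of modulus larger than $b$ keeps its sign at the next step. We repeatedly use
the following consequence of Lemma~\ref{lem:lyap} with $e=0$. Suppose that some
indices are frozen, and that $s^\circ$ has the frozen values there and
satisfies $s_i^\circ\in\Sgn(v_i(s^\circ))$ at the other indices. If the other
coordinates have initial size $r$, then the orbit \emph{settles} on $s^\circ$
in $\Oh(1+r)$ steps. This means that, from then on and as long as the indices
remain frozen, $s(k)=s^\circ$. The state then moves by $v(s^\circ)$ at each
step, and its unsaturated coordinates are zero. The constant in $\Oh(1+r)$
depends only on $p$, $\beta$ and a lower bound on the margin.

Taking no frozen index and $s^\circ=0$ shows that $\bar u^s$ vanishes after a
time $T$ which is independent of small $h$. The matrices $CB^*/h$ stay in a
compact subset of $\mathcal U$ for small $h$. It is therefore enough to show
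that an orbit issued from a point of $\mathcal K$ of large norm $r$ has total
variation at least $c\log^{\nu(p)}r$, uniformly for $M$ in such a compact set.

\emph{Step 1: the cases $p=2,3$.} Take the matrix in \eqref{eq:spiral},
completed by a diagonal entry $1$ if $p=3$, in which case $s_3=v_3=0$ below. If
$s_1=1$ is frozen, the steady control is $(1,1)$, with velocity $(-3,1)$. If
$s_2=1$ is frozen, it is $(-1,1)$, with velocity $(-1,-3)$. The saturated
entries are the same for all matrices in a small neighbourhood $\mathcal U$.
Let $\mathcal K$ be a narrow cone around the positive first axis. An orbit
issued from $\mathcal K$ passes within distance $b$ of the successive half-axes
of the first two coordinates. As long as its size is large, each quarter of a
turn divides it by at most $4$ and reverses one input. The variation is thus at
least $c\log r$.

\emph{Step 2: one cycle.} Let $p\ge4$ and let $\mathcal U$ be the set
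constructed above. We choose $d$ small, then $\delta$ small, then $r$ large. We
write $X\approx Y$ if these choices make $X/Y$ as close to $1$ as desired. The
constants in $\Oh(\cdot)$ may now depend on $d$, but not on $\delta$ or $r$.
The constants $c>0$ and $\rho\in(0,1)$ may depend on $d$, $\delta$ and a lower
bound on the $\gamma_j$.

For $1\le j\le m$, the system of \emph{level $j$} is obtained by freezing
$s_{j+1}=\dots=s_m=s_g=1$. Its coordinates are $\zeta_1,\dots,\zeta_j,\zeta_f$,
and its steady control is $E^j$. A \emph{$j$-start of size $r$} is a state with
\[
 (-1)^{j-1}\zeta_f=r,\qquad|\zeta_i|\le b\quad(1\le i\le j).
\]
Let $j\ge2$. By \eqref{eq:table}, an orbit of level $j$ issued from such a
state goes through four phases.
\begin{enumerate}
\item The index $f$ is frozen, and the orbit settles on $R^j$ in $\Oh(1)$
steps. After $\approx r$ steps, $|\zeta_f|\le b$ for the first time. Then
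$\zeta_{j-1}\approx r/4$, and the other $\zeta_i$, $i\le j$, are zero.
\item The index $j-1$ is frozen. Since $v_j(E^{j-2})>0$ and $\gamma_{j-2}>0$,
the orbit settles on $E^{j-2}$ in $\Oh(1)$ steps. After $\approx r/4$ steps,
$\zeta_{j-1}\le b$ for the first time. Then $\zeta_j\approx5dr/16$, and the
other coordinates form a $(j-1)$-start of size $\approx\gamma_{j-2}r/4$. This
size lies between $\rho r$ and $\Oh(\delta r)$.
\item The index $j$ is frozen, so the orbit is one of level $j-1$. It settles
on $E^{j-1}$ in $\Oh(\delta r)$ steps. As $\delta$ is chosen after $d$, one has
$\zeta_j\approx5dr/16$ throughout, and $j$ does remain frozen.
\item The control stays equal to $E^{j-1}$ for $\approx5dr/16$ steps, until
$\zeta_j\le b$. The quantity $(-1)^{j-1}\zeta_f$ is initially nonnegative and
$\Oh(\delta r)$, and it increases by $\gamma_{j-1}$ at each step. The final
state is a $j$-start of size between $\rho r$ and $\Oh(\delta r)$.
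\end{enumerate}

\emph{Step 3: induction on the level.} We claim that an orbit of level $j$
issued from a $j$-start of large size $r$ has variation at least
$c\log^{j-1}r$ up to the time at which it settles. For $j=1$ this holds because
$s_f$ passes from $1$ to $-1$. For $j\ge2$, the induction hypothesis shows that
the third phase of the cycle contributes at least $c\log^{j-2}(\rho r)$. The
cycle is repeated at least $\log r/(2\log(1/\rho))$ times from starts of size
at least $\sqrt r$. The claim follows, with a smaller $c$.

\emph{Step 4: the complete system.} Call \emph{full start} an $m$-start with
$|\zeta_g|\le b$. Since $v_g(R^m)>0$, the control $R^m$ is steady when $f$
alone is frozen. So the first phase of Step~2, with $j=m$, takes place from a
full start of size $r$, and it ends with $\zeta_g\approx r/4$. By
\eqref{eq:table}, $\zeta_g$ decreases to $\approx r/8$ in the second phase, and
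remains $\approx r/8$ in the last two. Hence $g$ is frozen during these three
phases, as Step~2 requires.

We reach an $m$-start of size between $\rho r$ and $\Oh(\delta r)$. From there,
the orbit settles on $E^m$ in $\Oh(\delta r)$ steps, while
$\zeta_g\approx r/8$. By Step~3, this contributes at least $c\log^{m-1}r$ to
the variation. Then $E^m$ is applied until $\zeta_g\le b$. At that time
$\zeta_1=\dots=\zeta_m=0$ and $(-1)^m\zeta_f\ge\rho r$. This state is the
opposite of a full start. Since the nominal system is odd, the argument can be
repeated, and counting the cycles as in Step~3 gives a variation of at least
$c\log^mr$.

Finally let $\mathcal K=\{\zeta_g>\Gamma\|(\zeta_1,\dots,\zeta_m,\zeta_f)\|\}$
with $\Gamma$ large. An orbit issued from a point of $\mathcal K$ of large norm
$r$ settles on $E^m$ before $\zeta_g$ is halved. It then reaches the opposite
of a full start of size at least $\rho r$. As $m=\nu(p)$, the proof is
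complete.
\end{proof}

\section{Numerical chattering with a $\mathbf P$-matrix}\label{sec:P}

We now keep only the well-posedness condition of Lemma~\ref{lem:avi}, and take
$\xi=0$. For $\varepsilon,\mu\ge0$, define the $5\times5$ matrix
$M_{\varepsilon,\mu}$ through $v=-M_{\varepsilon,\mu}s$:
\begin{equation}\label{eq:five}
\begin{aligned}
 v_1&=-s_1-(3+2\mu)s_3+\varepsilon v_5,\qquad& v_4&=-\tfrac34(s_2+s_3)-s_4,\\
 v_2&=-s_2-(3+2\mu)s_1,& v_5&=-s_1+2s_2+s_3+4s_4-s_5.\\
 v_3&=-s_3-(3+2\mu)s_2,
\end{aligned}
\end{equation}
The matrix $M_{0,0}$ is block triangular, and its principal minors are equal to
$1$ or $28$. All nearby matrices are therefore $\mathbf P$-matrices.

The first three coordinates of $M_{0,0}$ form an undamped oscillator. In
continuous time, the fourth input switches between two switchings of the
oscillator. This excites the fifth coordinate, which damps the oscillator when
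$\varepsilon>0$. If the period is six timesteps, the implicit controller
replaces the fourth input by its mean value on each step, and the damping
disappears.

\subsection{Continuous-time closed loop}

After a rescaling of time, the sliding variable obeys
\begin{equation}\label{eq:ct}
 \dot\sigma=-Ms,\qquad s\in\Sgn(\sigma)\qquad\text{almost everywhere},
\end{equation}
with $M=CB$. We call \eqref{eq:ct} \emph{globally finite-time stable} if there
is $T$ such that every absolutely continuous solution vanishes for
$t\ge T\|\sigma(0)\|$. As the velocity is bounded, this implies Lyapunov
stability. Recall that if $M_n\to M$, a sequence of corresponding solutions
with bounded initial values has a subsequence which converges locally uniformly
to a solution for $M$ \cite{filippov}. The following homogeneity argument is
standard, see for instance \cite{levant}.

\begin{lem}\label{lem:homog}
Suppose that no solution of \eqref{eq:ct} with $\|\sigma(0)\|=1$ satisfies
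$\|\sigma(t)\|\ge1/2$ for all $t\ge0$. Then \eqref{eq:ct} is globally
finite-time stable for all matrices in a neighbourhood of $M$.
\end{lem}

\begin{proof}
By compactness, there are $T$ and a neighbourhood of $M$ for which every
solution with $\|\sigma(0)\|=1$ reaches the norm $1/2$ before time $T$. The set
of solutions is invariant under $\sigma\mapsto r\sigma(\cdot/r)$, $r>0$. By
iteration, every solution reaches $0$ by time $2T\|\sigma(0)\|$. It cannot
leave $0$: the same bound, applied from points arbitrarily close to the
beginning of an excursion, would give that excursion zero length.
\end{proof}

\begin{lem}\label{lem:ctstable}
For all small $\varepsilon>0$, the matrix $M_{\varepsilon,0}$ satisfies the
hypothesis of Lemma~\ref{lem:homog}.
\end{lem}

\begin{proof}
Let $V=|\sigma_1|+|\sigma_2|+|\sigma_3|$. The indices of these three
coordinates are taken modulo $3$.

\emph{Step 1: the oscillator for $\varepsilon=0$.} Where $\sigma_i$ keeps a
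strict sign, $\sigma_{i+1}$ is strictly monotone. So from any point with $V>0$,
the oscillator enters an open orthant at once. In the orthants $\pm(+,+,+)$ the
velocity is $\mp(4,4,4)$; they are left in finite time and cannot be entered.
The other six orthants are equivalent under cyclic permutation and change of
sign, and $V$ is constant in each of them. In particular $V$ is nonincreasing.

In $(+,-,-)$ the velocity is $(2,-2,4)$, and the oscillator crosses into
$(+,-,+)$. Unless $V$ reaches $0$, it thus visits the six orthants cyclically.
At a crossing, let $\varrho V$ be the modulus of the coordinate which vanishes
next. The next crossing occurs after a time $\varrho V/4$, and $\varrho$ is
replaced by $1-\varrho/2$. Hence $\varrho\to2/3$.

\emph{Step 2: half a period.} For $\varepsilon=0$, the solution issued from
$P=(2,0,-4,0,0)$ is given by the following table.
\[
\begin{array}{c|c|c|c|l}
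 \text{time}&s&\dot\sigma_4&\dot\sigma_5&\text{final event}\\\hline
 (0,1)&(1,-1,-1,1,0)&1/2&0&\sigma_3\text{ crosses }0\\
 (1,3/2)&(1,-1,1,1,1)&-1&1&\sigma_4\text{ reaches }0\\
 (3/2,5/3)&(1,-1,1,0,1)&0&-3&\sigma_5\text{ crosses }0\\
 (5/3,2)&(1,-1,1,0,-1)&0&-1&\sigma_1\text{ crosses }0,\ \sigma_5=-1/3\\
 (2,7/3)&(-1,-1,1,0,-1)&0&1&\sigma_5\text{ reaches }0\\
 (7/3,3)&(-1,-1,1,0,0)&0&0&\sigma=-P
\end{array}
\]
Consider the section
\[
 \Sigma_\eta=\bigl\{V(1-\varrho,0,-\varrho,0,0):V>0,\
 |\varrho-\tfrac23|\le\eta\bigr\}.
\]
The events in the table are transversal and occur at distinct times. Given
$s_1,s_2,s_3$, the coordinate $\sigma_4$ and then $\sigma_5$ are uniquely
determined, because $\Sgn$ is monotone. For small $\eta$ and $\varepsilon$,
every solution issued from $\Sigma_\eta$ therefore uses the same six controls.
At the end $\sigma_2=\sigma_4=\sigma_5=0$, and $\varrho-\frac23$ has been
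replaced by $-\frac18(\varrho-\frac23)+\Oh(\varepsilon)$. Fix a small $\eta$.
For small $\varepsilon$, the solution then arrives in $-\Sigma_\eta$.

Along the way $\dot V=\varepsilon s_1\dot\sigma_5$. So $V$ changes by
$2\varepsilon\sigma_5(t')$, where $t'$ is the time at which $\sigma_1$ crosses
$0$. Since $\sigma_5(t')/V$ is close to $-1/18$, the value of $V$ is multiplied
by at most $1-\varepsilon/10$. The system is odd, so for small $\varepsilon>0$
every solution which meets $\Sigma_\eta$ comes arbitrarily close to $0$.

\emph{Step 3: the last two coordinates for $\varepsilon=0$.} If $V$ reaches
$0$, then $s_1=s_2=s_3=0$ almost everywhere afterwards. Then $\sigma_4$, and
later $\sigma_5$, reach $0$. Otherwise, by Step~1, there is a time at which
$(\sigma_1,\sigma_2,\sigma_3,0,0)\in\Sigma_{\eta/2}$. Let $\sigma^*$ be the
solution issued from this point. It has the same first three coordinates as
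$\sigma$. By monotonicity, $|\sigma_4-\sigma_4^*|$ is nonincreasing. Until it
vanishes, it decreases at unit rate during the last phase of each half period
of $\sigma^*$. Hence $\sigma_4=\sigma_4^*$ after a finite time, and then the
same argument applies to $\sigma_5$. So $\sigma$ eventually coincides with
$\sigma^*$.

\emph{Step 4: conclusion.} Suppose that there are positive
$\varepsilon_n\to0$ and corresponding solutions $\sigma^n$ with
$\|\sigma^n(0)\|=1$ and $\|\sigma^n\|\ge1/2$ on $[0,\infty)$. A subsequence
converges to a solution $\sigma$ for $\varepsilon=0$ which never vanishes. By
Step~3, $\sigma$ meets $\Sigma_{\eta/2}$ at the end of a time interval spent in
the orthant $(+,+,-)$ with $\sigma_4=\sigma_5=0$. In this orthant,
$\dot\sigma^n_4=-s_4$ and $\dot\sigma^n_5=4s_4-s_5$. For large $n$, the small
coordinates $\sigma_4^n$ and $\sigma_5^n$ therefore vanish before $\sigma_2^n$
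crosses $0$. Thus $\sigma^n$ meets $\Sigma_\eta$, which contradicts Step~2.
\end{proof}

\subsection{Discrete-time closed loop}

\begin{prop}\label{prop:P}
For every $p\ge5$, there is a nonempty open set $\mathcal V$ of $p\times p$
$\mathbf P$-matrices such that the following holds if $CB\in\mathcal V$,
$\alpha>0$ and $\xi=0$.
\begin{enumerate}
\item[(i)] The system $\dot\sigma\in-\alpha CB\Sgn(\sigma)$ is globally
finite-time stable.
\item[(ii)] For all sufficiently small $h>0$, and for all $h>0$ if $A=0$, the
controller \eqref{eq:ctrl} is well-posed. Moreover, there is an open set of
values $\bar\sigma_0$, depending on $h$ and of infinite Lebesgue measure, from
which $(\bar\sigma_k,\bar u^s_k)$ becomes periodic with period $6$. On the
periodic orbit, each of the first three entries of $\bar u^s$ switches between
$-\alpha$ and $\alpha$ every three steps.
\end{enumerate}
From these initial values the discrete-time sliding phase is never reached, and
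$\liminf_{T\to\infty}T^{-1}\Var_0^T(\bar u^s)\ge2\alpha/h$.
\end{prop}

\begin{proof}
Let $p=5$. Fix a small $\varepsilon>0$, and then a small $\mu>0$. By
Lemmas~\ref{lem:homog} and~\ref{lem:ctstable}, all matrices near
$M_{\varepsilon,\mu}$ are $\mathbf P$-matrices which satisfy (i). For
$M=M_{\varepsilon,\mu}$, substitution in \eqref{eq:five} shows that
\eqref{eq:orbit} has the following solution, issued from
$\zeta(0)=Q=(-\mu,\,4+3\mu,\,-2-\mu,\,0,\,0)$:
\[
\begin{array}{c|c|c}
 k&s(k)&\zeta(k)\\\hline
 1&(1,\,1,\,-1,\,0,\,0)&(2+\mu,\ \mu,\ -4-3\mu,\ 0,\ 0)\\
 2&(1,\,-1,\,-1,\,1,\,0)&(4+3\mu,\ -2-\mu,\ -\mu,\ 1/2,\ 0)\\
 3&(1,\,-1,\,1,\,1/2,\,0)&-Q
\end{array}
\]
The next three steps are the opposites of these. Every saturated input in the
table corresponds to a nonzero coordinate. Hence, for all $M$ in an open
neighbourhood $\mathcal V$ of $M_{\varepsilon,\mu}$ and all $\zeta(0)$ near
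$Q$, the first six steps have the same saturated inputs and the same zero
coordinates. The unsaturated inputs are determined by rows $4$ and $5$ of
\eqref{eq:orbit}, and do not depend on $\zeta_1,\zeta_2,\zeta_3$.

If in addition $\zeta_4(0)=\zeta_5(0)=0$, oddness gives $s(k+3)=-s(k)$ for
$k=1,2,3$. The six controls then sum to zero, so $\zeta(6)=\zeta(0)$. Every
point of a small open ball centred at $Q$ is sent in six steps to such a
periodic point.

Let $F$ be the map $\zeta(k-1)\mapsto\zeta(k)$, which is continuous by
Lemma~\ref{lem:avi}. Let $U$ be the part of the ball where $\zeta_5\ne0$. Every
point of the open set $\Omega=\bigcup_{k\ge0}F^{-k}(U)$ leads to one of the
periodic orbits above. The map $G(\zeta)=\zeta+M\sgn(\zeta)$ satisfies
$F\circ G=\mathrm{id}$. It is thus an injective piecewise translation, and the
sets $G^k(U)\subset\Omega$ all have the same positive measure. They are
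pairwise disjoint, because $F^k(U)\subset\{\zeta_5=0\}$ for $k\ge1$. So
$\Omega$ has infinite measure.

The matrix $CB^*/h$ lies in $\mathcal V$ for small $h$, and equals $CB$ if
$A=0$. Statement (ii) therefore holds for $\bar\sigma_0\in\alpha h\,\Omega$. On
the periodic orbit one input jumps by $2\alpha$ at each step, which gives the
bound on the variation. In the nominal case, entering the sliding phase would
make $\bar\sigma_k$ vanish from the next step on, so this never happens.

For $p>5$, add an identity block to $M_{\varepsilon,\mu}$. The hypothesis of
Lemma~\ref{lem:homog} still holds. The new coordinates and inputs are zero in
the table, and they are treated in the same way as the fifth one.
\end{proof}

\section{Conclusion}\label{sec:concl}

The input chattering of the implicit ECB-SMC has been analysed along whole
trajectories. For a positive-definite decoupling matrix and perturbations of
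bounded variation, its worst-case order on a bounded time interval is exactly
$\log^{\max(1,p-2)}(1/h)$ when $p\ge2$. The implicit method thus keeps its
advantage over the order $1/h$ during the reaching phase, although the
variation need not stay bounded. For $p\ge5$, well-posedness of the controller
and finite-time stability in continuous time do not together exclude numerical
chattering. Whether this can also happen with three or four inputs is left
open.

\end{document}
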